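# Equally Spaced Slopes and Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Rockafellar's formula, which recovers a proper lower semicontinuous convex function on a real Banach space, up to a constant, from its subdifferential. The Moreau-Rockafellar theorem follows. The proof divides a segment of the dual space into equal parts and sums a telescoping inequality. It uses only separation and the Brøndsted-Rockafellar theorem.

*Keywords:* Convex function, subdifferential, integrability, Rockafellar function.

*2020 Mathematics Subject Classification:* 52A41, 49J52, 47H05.

## 1. Introduction

The left and right Riemann sums of a function that takes the values $q_i$ at the points $x_i$ differ by

$$\sum_{i=0}^{n-1}\langle q_i-q_{i+1},\,x_i-x_{i+1}\rangle .$$

If the points $x_i$ are equally spaced, this sum telescopes to $\frac1n\langle q_0-q_n,x_0-x_n\rangle$. The same is true if the *values* $q_i$ are equally spaced, and then the intermediate points may lie anywhere. In this note we apply the second observation to the subdifferential of a convex function $g$, in three steps:

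- divide the segment between the slopes of two affine minorants of $g$ into equal parts by $p_0,\dots,p_n$;
- for $0<i<n$, take an $\varepsilon$-minimum point $u_i$ of $g-p_i$;
- replace $(u_i,p_i)$ by a pair $(x_i,q_i)$ in the graph of $\partial g$, letting the point move far so that the slope moves little.

This gives a short proof of the Moreau-Rockafellar Theorem.

**Theorem 1.1.** *Let $X$ be a real Banach space and let $g,h:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. If*

$$\partial g(x)\subset\partial h(x)\quad\text{for all }x\in X, \tag{1}$$

*then $h=g+c$ for some $c\in\mathbb R$.*

We recall the earlier proofs, following the overview in [9] for those that precede it. The Hilbert space case is due to Moreau [10]. Rockafellar's first argument in Banach space [12] approximates directional derivatives. It had a gap, which Taylor [15] closed; see also Borwein [2] and Thibault [16]. Rockafellar's complete proof [13] goes through conjugate functions and the bidual, as does the recent variant of Correa, Hantoute and López [5]. Thibault and Zagrodny [17] use an approximate mean value theorem, and Zlateva [18] uses infimal regularization. Another proof is given by Kocourek [8]. Ivanov and Zlateva [7] combine the maximal monotonicity of the subdifferential with a determination theorem for metric slopes.

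The closest works to this note are those of Ivanov and Zlateva [6] and of Konstantinov and Zlateva [9]. Both deduce Theorem 1.1 from the following representation by the *Rockafellar function* (see [1]), and so do we.

**Theorem 1.2.** (Rockafellar [12, 13]) *Let $X$ be a real Banach space, let $g:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $\bar p\in\partial g(\bar x)$. Then*

$$g(x)=g(\bar x)+R_{\partial g,(\bar x,\bar p)}(x)\quad\text{for every }x\in X,$$

*where*

$$R_{\partial g,(\bar x,\bar p)}(x):=\sup\left\{\sum_{i=0}^{n-1}\langle q_{i+1},x_i-x_{i+1}\rangle:\begin{array}{l}n\ge1,\ x_0=x,\ (x_n,q_n)=(\bar x,\bar p),\\ q_i\in\partial g(x_i)\text{ for }i=1,\dots,n\end{array}\right\}. \tag{2}$$

The difficulty is to find chains $(x_i,q_i)$ for which the sum in (2) is close to $g(x)-g(\bar x)$. In [6] this rests on a technical lemma derived from Ekeland's principle. In [9] the chains come from a minimization algorithm, whose step sizes, path length and number of iterations have to be estimated. That argument covers $x\in\operatorname{dom}\partial g$, and a further theorem of Brøndsted and Rockafellar is needed for the other points.

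In our proof the slopes are written down in advance, and one estimate treats all $x\in X$, including those with $g(x)=+\infty$. No auxiliary lemma, iteration, regularization, directional derivative, bidual or maximal monotonicity is needed. The two textbook facts that we quote are among the tools already used in [9].

The analogy with Riemann sums comes from [6]. Passing from approximate to exact subgradients by the Brøndsted-Rockafellar Theorem goes back to [12], and control of the resulting error terms is a theme of [2, 15]. Integration on the dual side, by means of the conjugate function, appears in [4, 13]. Taking a large radius in a variational principle to obtain a small slope is also a familiar device. Our contribution, new to the best of our knowledge, is to combine that device with equally spaced slopes, so that the large displacements of the points cancel in the sum.

Section 2 states the two facts that we use. Theorem 1.2 is proved in Section 3, and Theorem 1.1 in Section 4.

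## 2. Preliminaries and notations

Throughout, $X$ is a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be *proper*, that is, $\operatorname{dom}f:=\{x:f(x)<+\infty\}\ne\varnothing$. For $\varepsilon\ge0$ and $u\in\operatorname{dom}f$ put

$$\partial_\varepsilon f(u):=\{p\in X^*: f(u)-\varepsilon+\langle p,y-u\rangle\le f(y)\ \text{ for all }y\in X\},$$

and put $\partial_\varepsilon f(u):=\varnothing$ for $u\notin\operatorname{dom}f$. Thus $p\in\partial_\varepsilon f(u)$ exactly when $u$ is an $\varepsilon$-minimum point of $f-p$. The *subdifferential* is $\partial f:=\partial_0f$, and $\operatorname{dom}\partial f$ is the set of points where it is non-empty.

The first fact is the usual consequence of the separation theorem that a proper lower semicontinuous convex function is the supremum of its continuous affine minorants, see e.g. [14, Chapter 2].

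**Proposition 2.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. For every $x\in X$ and every real $r<f(x)$ there is $p\in X^*$ such that*

$$r+\langle p,y-x\rangle\le f(y)\quad\text{for all }y\in X.$$

Taking $r=f(x)-\varepsilon$ shows that $\partial_\varepsilon f(x)\neq\varnothing$ whenever $x\in\operatorname{dom}f$ and $\varepsilon>0$.

The second fact is the only place where completeness enters.

**Theorem 2.2.** (Brøndsted-Rockafellar [3, Lemma, p. 608]; see also [11, Section 3]) *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, let $\varepsilon>0$ and let $p\in\partial_\varepsilon f(u)$. For every $\lambda>0$ there are $z\in X$ and $q\in\partial f(z)$ with*

$$\|z-u\|\le\lambda\quad\text{and}\quad\|q-p\|\le\varepsilon/\lambda .$$

This is equivalent to the case $\lambda=\sqrt\varepsilon$ quoted in [9], as one sees by multiplying the norm of $X$ by $\sqrt\varepsilon/\lambda$. Its standard proof is brief. Ekeland's principle gives a point $z$ with $\|z-u\|\le\lambda$ that minimizes $f-p+(\varepsilon/\lambda)\|\cdot-z\|$, and the sum rule at $z$ gives $q$.

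## 3. Proof of Theorem 1.2

Fix $x\in X$ and write $R:=R_{\partial g,(\bar x,\bar p)}(x)$. Every chain in (2) satisfies $\langle q_{i+1},x_i-x_{i+1}\rangle\le g(x_i)-g(x_{i+1})$ for $0\le i<n$. Summing gives $R\le g(x)-g(\bar x)$.

For the reverse inequality, fix a real $r<g(x)$. By Proposition 2.1 there is $p\in X^*$ with

$$r+\langle p,y-x\rangle\le g(y)\quad\text{for all }y\in X. \tag{3}$$

Fix $n\ge2$ and $\varepsilon>0$, and set

$$p_i:=\Big(1-\frac in\Big)p+\frac in\,\bar p,\qquad i=0,\dots,n.$$

The functions $g-p$ and $g-\bar p$ are bounded below, hence so are their convex combinations $g-p_i$. For $0<i<n$ let $u_i$ be an $\varepsilon$-minimum point of $g-p_i$, so that $p_i\in\partial_\varepsilon g(u_i)$.

Now choose $\lambda$ larger than the norms of $x,\bar x,u_1,\dots,u_{n-1}$. For $0<i<n$, Theorem 2.2 applied to $(u_i,p_i)$ gives $x_i\in X$ and $q_i\in\partial g(x_i)$ with

$$\|x_i\|\le2\lambda,\qquad\|q_i-p_i\|\le\varepsilon/\lambda. \tag{4}$$

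Put $(x_0,q_0):=(x,p)$ and $(x_n,q_n):=(\bar x,\bar p)$. These two pairs also satisfy (4). So for $0\le i<n$ the functional $q_i-q_{i+1}$ is within $2\varepsilon/\lambda$ of $(p-\bar p)/n$, while $\|x_i-x_{i+1}\|\le4\lambda$. Hence

$$\langle q_i,x_i-x_{i+1}\rangle\le\langle q_{i+1},x_i-x_{i+1}\rangle+\frac1n\langle p-\bar p,x_i-x_{i+1}\rangle+8\varepsilon. \tag{5}$$

For $i=0$ the left side of (5) is at least $r-g(x_1)$, by (3). For $0<i<n$ it is at least $g(x_i)-g(x_{i+1})$, because $q_i\in\partial g(x_i)$. Our chain is admissible in (2), where $q_0$ does not occur. Summing (5) over $i=0,\dots,n-1$ therefore gives

$$r-g(\bar x)\le R+\frac1n\langle p-\bar p,x-\bar x\rangle+8n\varepsilon. \tag{6}$$

The functional $p$ depends on neither $\varepsilon$ nor $n$. Letting $\varepsilon\downarrow0$ and then $n\to\infty$, we get $r-g(\bar x)\le R$. This holds for every real $r<g(x)$, so $g(x)-g(\bar x)\le R$. $\square$

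**Remark 3.1.** The proof also gives a rate when $x\in\operatorname{dom}\partial g$. In that case (3) holds with $r=g(x)$ and any $p\in\partial g(x)$. Let $R_n$ be the supremum in (2) for a fixed $n\ge2$. Then (6) holds with $R_n$ in place of $R$, and letting $\varepsilon\downarrow0$ yields

$$0\le g(x)-g(\bar x)-R_n\le\frac{\langle p-\bar p,\,x-\bar x\rangle}{n}.$$

This is the order of approximation that the iteration count in [9] provides, with a constant that does not involve the norm.

## 4. Proof of Theorem 1.1

The deduction is the one in [6, 9]. We include it in full, together with the density property from [2, 3] on which it relies.

Let $x\in\operatorname{dom}g$ and $\varepsilon>0$. Take $p\in\partial_\varepsilon g(x)$ and apply Theorem 2.2 with $\lambda:=\varepsilon/(1+\|p\|)$. We obtain $z_\varepsilon\in X$ and $q\in\partial g(z_\varepsilon)$ such that $\|z_\varepsilon-x\|\le\lambda\le\varepsilon$ and

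$$g(z_\varepsilon)\le g(x)+\langle q,z_\varepsilon-x\rangle\le g(x)+\big(\|p\|+\varepsilon/\lambda\big)\lambda\le g(x)+2\varepsilon. \tag{7}$$

In particular, $\operatorname{dom}\partial g\ne\varnothing$. By (1), both $g$ and $h$ are finite on this set.

Let $\bar x\in\operatorname{dom}\partial g$ and $\bar p\in\partial g(\bar x)$. By (1), every chain for $\partial g$ is a chain for $\partial h$, so Theorem 1.2 gives

$$g(y)-g(\bar x)=R_{\partial g,(\bar x,\bar p)}(y)\le R_{\partial h,(\bar x,\bar p)}(y)=h(y)-h(\bar x)\quad\text{for all }y\in X.$$

If $y\in\operatorname{dom}\partial g$, we may exchange $y$ and $\bar x$. Hence $h-g$ equals a constant $c$ on $\operatorname{dom}\partial g$, and $h\ge g+c$ on $X$.

It remains to show that $h(x)\le g(x)+c$ for $x\in\operatorname{dom}g$. The lower semicontinuity of $h$ and (7) give

$$h(x)\le\liminf_{\varepsilon\downarrow0}h(z_\varepsilon)=\liminf_{\varepsilon\downarrow0}g(z_\varepsilon)+c\le g(x)+c.\qquad\square$$
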